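\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Matching Bounds on Mean Cycle Time\\ in Fork-Join Networks with Arbitrary Buffers\\ and Exponential-Type Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\maketitle

\begin{abstract}
Lower and upper bounds on the mean cycle time are obtained for deadlock-free
fork-join networks with any topology and any finite or infinite buffers. The
service times are independent, and their tails lie between two exponential
functions common to all nodes. Both bounds are values of one explicit function
of the mean service times and the buffer parameters. They differ only by a
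rescaling of these parameters, with a factor that depends on the tail condition
alone. When the mean service times are equal, the part of the cycle time that is
lost to waiting is determined up to a constant factor by a spectral radius.
\\

\textit{Key-Words:} max-plus algebra, fork-join queueing networks, blocking,
stochastic event graphs, mean cycle time.
\end{abstract}

\section{Introduction}
A basic question about a stochastic fork-join network is how far its mean cycle
time $\gamma$ exceeds the largest mean service time $m$. The difference
$\gamma-m$ is the time per cycle that the slowest server spends waiting for the
others.

For acyclic networks with infinite buffers and service times $\tau_{ik}$,
Krivulin \cite{Kriv98} proved that $m\le\gamma\le\E[\max_i\tau_{i1}]$. In that
model the lower bound is in fact the exact value (see
\cite{Bacc92,KrNe,Kriv09}). With finite buffers or feedback this is no longer
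so, and exact values are known only in special cases. Baccelli and
Konstantopoulos \cite{BaKo92} bound $\gamma$ from above by comparison with a
branching process. Martin \cite{Mart02} treats long tandem systems with
blocking. Closest to our subject is the work of Zeng, Chaintreau, Towsley and
Xia \cite{Zeng18}, who bound the throughput in terms of the degree, the buffer
sizes and a parameter called the minimum level, in order to decide whether it
stays positive as a network grows. To our knowledge, no earlier bounds determine
the order of $\gamma-m$, or of the buffers needed to reach a given cycle time,
for a general topology.

In this paper we extend the problem of \cite{Kriv98} to all deadlock-free
networks, described by a matrix $B$ of initial customers and free buffer places.
We define a function $\Gamma$ of this matrix and the mean service times, and
prove that
$$
\Gamma(CB)\le\gamma\le\Gamma(B/C).
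$$
The service times are assumed independent, with tails enclosed between two
exponential functions; in particular, their means are comparable. The constant
$C$ depends only on this tail condition. It does not depend on the number of
nodes, the topology, the buffers, or on how close the means are to one another.
For the networks of \cite{Kriv98} both bounds equal $m$. For equal means they
give $\gamma-m$ up to a constant factor, however small it is.

The function $\Gamma$ comes from a smoothed version of Gaussian elimination in
idempotent algebra. It reduces the network to pairs of nodes, in the spirit of
Gershwin's approximate decomposition of tandem lines \cite{Gers87}. In contrast
to \cite{BaKo92}, our proof works at many scales at once. The scheme of bounding
exponential moments scale by scale, and of inserting fine paths into coarse
ones, appears in the work of Baslingker, Spivak and Vir\'ag \cite{BSV26} on
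lattice last passage percolation. There the scale is the size of a weight,
whereas here it is set by the spare capacity of a server. The sources of the
other tools are given where they are used.

\section{Algebraic Constructions and Results}\label{S-ALG}
Let $B=(b_{ij})$ be an $(n\times n)$-matrix with entries in $[0,\infty]$ and
$b_{ii}=\infty$. Its graph has an arc $(i,j)$ with label $b_{ij}$ whenever
$b_{ij}<\infty$. We always assume that the labels on every circuit have a
positive sum. We put $e^{-\infty}=0$ and $\ln0=-\infty$.

\subsection{Elimination of Nodes}
Given positive rates $\delta_1,\ldots,\delta_n$, let $b^{(0)}_{ij}=b_{ij}$, and
for $l\ge1$ and distinct $i,j>l$ define
\begin{equation}\label{E-ELIM}
b^{(l)}_{ij}=-\frac1{\delta_l}\ln\left(e^{-\delta_lb^{(l-1)}_{ij}}
+2e^{-\delta_l\left(b^{(l-1)}_{il}+b^{(l-1)}_{lj}\right)}\right).
\end{equation}
These numbers may be negative. Diagonal entries are kept equal to $\infty$. As
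the rates tend to infinity, (\ref{E-ELIM}) becomes the elimination step of
$(\min,+)$-algebra. We also put
$$
D_{il}=b^{(l-1)}_{il}+b^{(l-1)}_{li},\qquad l<i.
$$

\begin{proposition}\label{P-MON}
The products $\delta_lD_{il}$ do not change if $B$ is multiplied, and all rates
are divided, by the same positive number. The numbers $D_{il}$ are nondecreasing
in the rates. If $\widetilde D_{il}$ correspond to rates
$\widetilde\delta_l\le\delta_l$, then
$$
e^{-\widetilde\delta_l\widetilde D_{il}}\ge\min\left(1,e^{-\delta_lD_{il}}\right).
$$
\end{proposition}
\begin{proof}
The first assertion is immediate from (\ref{E-ELIM}). The second follows by
induction, since $(e^{-\delta x}+e^{-\delta y}+e^{-\delta y})^{1/\delta}$ is
nonincreasing in $x$, $y$ and $\delta$. Finally,
$\widetilde\delta_l\widetilde D_{il}\le\widetilde\delta_lD_{il}
\le\max(0,\delta_lD_{il})$.
\end{proof}

For a matrix $R=(r_{ij})$ with $r_{ii}=\infty$, a set of nodes $V$, a number
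$t>0$ and an integer $g\ge0$, consider the sum over words in the alphabet $V$
$$
Z^{g}_{ij}(R,V,t)=\sum_{k=0}^{g}\;\sum_{l_1,\ldots,l_k\in V}
2^ke^{-(r_{il_1}+r_{l_1l_2}+\cdots+r_{l_kj})/t},
$$
where the empty word contributes $e^{-r_{ij}/t}$. For $g\ge1$ we have
\begin{equation}\label{E-REC}
Z^{g}_{ij}=e^{-r_{ij}/t}+\sum_{l\in V}2e^{-r_{il}/t}Z^{g-1}_{lj}.
\end{equation}

\begin{lemma}\label{L-WORD}
Let $\delta_l=1/t$ for all $l\in V=\{u+1,\ldots,w\}$, and let
$R=(b^{(u)}_{ij})$. Then for $i,j>w$,
$$
e^{-b^{(w)}_{ij}/t}\le Z^{2^n}_{ij}(R,V,t),\qquad
2\sum_{l\in V}e^{-D_{il}/t}\le Z^{2^n}_{ii}(R,V,t).
$$
\end{lemma}
\begin{proof}
By induction on $l$, the number $\exp(-b^{(l)}_{ij}/t)$ is the sum of the terms
of some distinct words with letters in $\{u+1,\ldots,l\}$ and length less than
$2^{l-u}$. Indeed, each word added by (\ref{E-ELIM}) contains the letter $l$
exactly once, so it is new and determines its two halves. For the same reason,
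$2e^{-D_{il}/t}$ is a sum over distinct words whose largest letter is $l$.
\end{proof}

\subsection{The Bounding Function}
Let $0<m_1\le\cdots\le m_n=m$ be given. For $\lambda>m$, carry out the
elimination with the rates $\delta_l=(\lambda-m_l)/m$. We call $\lambda$
\emph{feasible} for $B$ if
\begin{equation}\label{E-TEST}
\sum_{l<i}\delta_le^{-\delta_lD_{il}}\le\frac{\delta_i}{8}
\qquad\text{for all }i=1,\ldots,n,
\end{equation}
and define
$$
\Gamma(B)=\inf\{\lambda>m:\ \lambda\text{ is feasible for }B\}.
$$

Since $\delta_l\ge\delta_i$ for $l<i$, feasibility implies $D_{il}>0$. As
$\lambda$ grows, $\delta_l$ and $D_{il}$ do not decrease and
$\delta_l/\delta_i$ does not increase, so feasibility is preserved. All large
$\lambda$ are feasible, because each finite $D_{il}$ tends to the sum of the
labels on a closed walk. Thus $\Gamma(B)$ is finite and can be found by
bisection, with $O(n^3)$ operations for each trial value.

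For equal means there is a simpler description. Let $P(u)$ be the matrix with
entries $e^{-ub_{ij}}$, let $\rho$ denote the ordinary spectral radius, and put
$$
h(B)=\inf\{u>0:\ \rho(P(u))\le1/2\}.
$$
Note that $h(cB)=h(B)/c$ for $c>0$.

\begin{lemma}\label{L-BAL}
If $m_1=\cdots=m_n=m$, then
$$
mh(B)/3\le\Gamma(B)-m\le2mh(B).
$$
\end{lemma}
\begin{proof}
For $c\ge1$, the sum of the entries of $P(cu)^k$ is at most the $c$th power of
that of $P(u)^k$. Hence $\rho(P(cu))\le\rho(P(u))^c$. Let
$\delta=(\lambda-m)/m$ and $P=P(\delta)$.

If $\delta>2h(B)$, then $\rho(P)\le1/4$, and so $(P^k)_{ii}\le4^{-k}$. By
Lemma~\ref{L-WORD},
$$
\sum_{l<i}e^{-\delta D_{il}}\le\sum_{k\ge2}2^{k-2}(P^k)_{ii}\le\frac18,
$$
which means that $\lambda$ is feasible.

Conversely, let $\lambda$ be feasible, and apply ordinary Gaussian elimination
to $\frac34I-P$. By induction, the off-diagonal entries remaining after $l$
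steps lie in $[-\exp(-\delta b^{(l)}_{ij}),0]$, and the $i$th pivot is at least
$\frac34-2\sum_{l<i}e^{-\delta D_{il}}\ge\frac12$. So all leading principal
minors of $\frac34I-P$ are positive. For a nonnegative matrix $P$ this implies
$\rho(P)<3/4$ \cite[Chapter~6]{BePl94}. Then $\rho(P(3\delta))<1/2$, and
$h(B)\le3\delta$.
\end{proof}

\section{Probabilistic Inequalities}\label{S-PRO}
Fix $\kappa\ge1$. We consider nonnegative random variables $\tau$ such that
$\E[\tau]\le1$ and
\begin{equation}\label{E-TAIL}
\kappa^{-1}e^{-\kappa x}\le\Prob\{\tau>x\}\le\kappa e^{-x/\kappa}
\qquad\text{for all }x\ge0.
\end{equation}
The left inequality gives $\E[\tau]\ge\mu$, where $\mu=\kappa^{-2}$.

\begin{lemma}\label{L-RW}
Let $S_k$ be the sum of the first $k$ terms of a sequence of independent copies
of $\xi=\tau-\E[\tau]$. There are $v\ge1$ and $a\in(0,1)$, depending only on
$\kappa$, with the following properties.
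\begin{enumerate}
\item For $0<\theta\le1/(8\kappa)$, $L\ge1$, and either choice of sign,
$$
\E\left[\sup_{0\le k\le L,\;k'\ge k}
e^{\theta(\pm(S_{k'}-S_k)-4v\theta(k'-k))}\right]\le2e^{8v\theta^2L}.
$$
This requires only the right inequality in (\ref{E-TAIL}).
\item For every integer $\ell\ge1$ and every $y\ge1$,
$$
\Prob\{S_\ell\ge a\sqrt{\ell y}\}\ge ae^{-y}.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
From $e^x\le1+x+x^2e^{|x|}$ we get $v$ such that
$\E[e^{s\xi}]\le e^{vs^2}$ for $|s|\le1/(2\kappa)$. Then
$\exp(4\theta(\pm S_k-4v\theta k))$ are supermartingales. So the variables
$Y^{\pm}=\sup_{k\ge0}(\pm S_k-4v\theta k)$ satisfy
$\Prob\{Y^\pm>x\}\le e^{-4\theta x}$, and $\E[e^{2\theta Y^\pm}]\le2$. The
exponent in the first assertion is at most $\theta(Y^++Y^-)+8v\theta^2L$, and it
remains to apply the Cauchy--Schwarz inequality.

For the second assertion, note that
$\E[\xi^2]\ge\Prob\{\tau>2\}\ge\kappa^{-1}e^{-2\kappa}$, while $\E[\xi^4]$ is
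bounded in terms of $\kappa$. Hence $\E[S_\ell^2]$ is of order $\ell$, and
$\E[S_\ell^4]$ is of order $\ell^2$. By H\"older's inequality,
$\E[S_\ell^+]=\E|S_\ell|/2$ is of order $\sqrt\ell$. The Paley--Zygmund
inequality now gives $a_1\in(0,1]$ and $A\ge3\kappa$, depending only on
$\kappa$, such that $\Prob\{S_\ell\ge a_1\sqrt\ell\}\ge e^{-A}$ for all $\ell$.
We claim that for every integer $u\ge1$,
$$
\Prob\{S_\ell\ge a_1\sqrt{\ell u}/2\}\ge e^{-Au}.
$$
If $u\le\ell$, split the sum into $u$ parts with at least $\ell/(2u)$ terms
each. If $u>\ell$, use $\Prob\{\xi>u/\ell\}\ge e^{-3\kappa u/\ell}$ for each of
the $\ell$ terms. The choice $u=\lceil y/A\rceil$ completes the proof.
\end{proof}

The next lemma is a form of the van den Berg--Kesten inequality \cite{BeKe85},
and is proved by the usual splitting of variables. A maximum of nonnegative
numbers over the empty set is taken to be zero.

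\begin{lemma}\label{L-BK}
Consider finitely many independent real random variables. For $s=1,\ldots,q$,
let $\Phi_s$ be a finite set of nonnegative nondecreasing functions, each of a
specified subset of these variables. Then
$$
\E[\max f_1\cdots f_q]\le\prod_{s=1}^q\E\Big[\max_{f\in\Phi_s}f\Big],
$$
where the maximum on the left is over all $f_s\in\Phi_s$ whose subsets are
pairwise disjoint.
\end{lemma}
\begin{proof}
Take one variable $X$ and fix the others. In each admissible product at most one
factor involves $X$. So the maximum has the form $\max_sg_s(X)$, where $g_s$ is
nondecreasing and collects the products in which $X$ enters the $s$th factor;
the products free of $X$ are included in $g_1$. Now give the functions of each
$\Phi_s$ their own independent copy $X_s$ of $X$. The sets $\{g_s\le y\}$ are
nested, and therefore
$$
\Prob\{\max_sg_s(X)\le y\}=\min_s\Prob\{g_s(X)\le y\}
\ge\Prob\{\max_sg_s(X_s)\le y\}.
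$$
Thus the expectation does not decrease. After all variables have been split in
turn, we drop the disjointness condition and use independence.
\end{proof}

The last lemma compares an expected maximum with a partition function.
Arguments of this kind are due to Hazan and Jaakkola \cite{HaJa12} for Gumbel
variables; see also Zhang \cite{Zhan26} for exponential ones.

\begin{lemma}\label{L-LSE}
Consider finitely many independent variables satisfying (\ref{E-TAIL}). Let $S$
range over a nonempty family of distinct subsets of them, let $\tau(S)$ be the
sum over $S$, and let $c_S$ be real numbers. If $0<t\le\mu/8$, then
$$
\E\Big[\max_S(\tau(S)-c_S)\Big]\ge t\ln\sum_S8^{|S|}e^{-c_S/t}.
$$
\end{lemma}
\begin{proof}
For $x\ge0$ we have $\E[(\tau-x)^+]\ge\mu e^{-\kappa x}\ge8te^{-x/t}$. For $x<0$
we have $\E[(\tau-x)^+]\ge|x|+t\ln9$. In both cases
$\E[(\tau-x)^+]\ge t\ln(1+8e^{-x/t})$.

Single out one variable $\tau$, and write the maximum as $\max(X,Y+\tau)$, where
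$X$ and $Y$ are maxima of the same kind in the other variables. By Jensen's
inequality,
$$
\E[\max(X,Y+\tau)]\ge\E[\max(\E[X],\E[Y]+\tau)]
\ge t\ln\left(e^{\E[X]/t}+8e^{\E[Y]/t}\right).
$$
This remains true if one of $X$, $Y$ is $-\infty$. The lemma follows by
induction on the number of variables.
\end{proof}

\section{Fork-Join Networks with Blocking}\label{S-NET}
We consider $n$ single-server nodes. Let $\tau_{ik}\ge0$ be the duration of the
$k$th service at node $i$, and $x_i(k)$ the time of its completion, with
$x_i(k)=0$ for $k\le0$. The network is specified by a matrix $B$ as in
Section~\ref{S-ALG}, whose finite entries are integers. With $\oplus=\max$ and
$\otimes=+$, its state equation is
\begin{equation}\label{E-DYN}
x_j(k)=\tau_{jk}\otimes\Big(x_j(k-1)\oplus
\bigoplus_{i:\,b_{ij}<\infty}x_i(k-b_{ij})\Big).
\end{equation}

An infinite buffer from $i$ to $j$ that initially holds $r$ customers gives an
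arc $(i,j)$ with label $r$. Suppose that the buffer has capacity $c$, including
the customer in service, and that $i$ may start a service only when a place is
free. Then there is also an arc $(j,i)$ with label $c-r$. Of several parallel
arcs, only the smallest label matters. This is the usual representation of a
network with blocking as an event graph \cite{Bacc92,Dall94}, and our assumption
on circuits says that there is no deadlock. The networks of \cite{Kriv98} are
those with an acyclic graph and zero labels.

We call $(i,k)$ a \emph{point} with node $i$ and time $k\in\mathbb Z$. A
\emph{path} is a finite sequence of points with steps of the forms
$$
(i,k)\to(i,k+1),\qquad(i,k)\to(j,k+b_{ij}).
$$
These steps form no circuit. So a path never repeats a point, and it is
determined by its set of points. Give the point $(i,k)$ the weight $\tau_{ik}$.
Iteration of (\ref{E-DYN}) shows that the completion time of the $k$th cycle,
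$\norm{x(k)}=\max_ix_i(k)$, is the largest total weight of a path with times in
$[1,k]$.

\section{Stochastic Networks}\label{S-STO}
Let all $\tau_{ik}$, $k\in\mathbb Z$, be independent, with a law that depends
only on $i$ and has mean $m_i\in(0,\infty)$. We number the nodes so that
$m_1\le\cdots\le m_n=m$. The largest weight of a path in a time interval is a
nonnegative, integrable, stationary and subadditive function of the interval. By
Kingman's theorem \cite{King73}, there is a constant $\gamma$ such that
$$
\lim_{k\to\infty}\frac1k\norm{x(k)}=\gamma
$$
with probability one and in mean. Paths along node $n$ show that $\gamma\ge m$.

In the next two subsections we choose the unit of time so that $m=1$, and assume
that all service times satisfy (\ref{E-TAIL}). We fix $\lambda>1$, and write
$\delta_i=\lambda-m_i$ and $\xi_{ik}=\tau_{ik}-m_i$.

\subsection{The Upper Bound}
A \emph{piece} is a path together with a choice of which of its end points are
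counted; inner points are always counted. Let $\tau(\pi)$ be the weight of the
counted points of a piece $\pi$, and $d(\pi)$ the difference between its last
and first times. Put $\beta=8v+1$ and
$$
w_\theta(\pi)=\tau(\pi)-(\lambda-\beta\theta)d(\pi).
$$

A \emph{scale} is a number $\theta\in\{1,1/2,1/4,\ldots\}$. Its $u$th
\emph{block} consists of the times $k$ with $u\le\theta^2k<u+1$. For a family
$\mathcal F$ of pieces, invariant under time shifts, define
$$
\norm{\mathcal F}_\theta=\sum_{u\ge0}\E\left[\max\left\{e^{\theta w_\theta(\pi)}:
\pi\in\mathcal F\text{ goes from block $0$ to block $u$}\right\}\right].
$$
The product $\mathcal F\mathcal G$ consists of all concatenations of a piece of
$\mathcal F$ with a piece of $\mathcal G$. We form it only when the common point
is counted in exactly one of the two.

\begin{lemma}\label{L-NORM}
For every scale $\theta$,
$$
\norm{\mathcal F\cup\mathcal G}_\theta\le\norm{\mathcal F}_\theta+\norm{\mathcal G}_\theta,
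\quad
\norm{\mathcal F\mathcal G}_\theta\le\norm{\mathcal F}_\theta\norm{\mathcal G}_\theta,
\quad
\norm{\mathcal F}_{\theta/2}\le3\norm{\mathcal F}_\theta^{1/2}.
$$
In particular, if $\norm{\mathcal F}_\theta\le9e^{-\theta x}$ holds at one
scale, it holds with the same $x$ at all smaller scales.
\end{lemma}
\begin{proof}
The first inequality is clear. For the second, sum over the block of the common
point, and apply Lemma~\ref{L-BK} and shift invariance.

For the third, let $Q_u$ be the expected maximum of $e^{\theta w_\theta}$ over
the pieces that go from block $0$ to block $u$ of the scale $\theta/2$. Each of
these blocks consists of four blocks of the scale $\theta$, so
$\sum_uQ_u\le4\norm{\mathcal F}_\theta$. For such a piece,
$$
\frac\theta2w_{\theta/2}=\frac\theta2w_\theta-\beta\frac{\theta^2}4d
\le\frac\theta2w_\theta-(u-1)^+.
$$
The inequalities of Jensen and Cauchy--Schwarz give
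$$
\norm{\mathcal F}_{\theta/2}\le\sum_{u\ge0}e^{-(u-1)^+}Q_u^{1/2}
\le\frac32\Big(\sum_{u\ge0}Q_u\Big)^{1/2}.
\qedhere
$$
\end{proof}

\begin{lemma}\label{L-UP}
There is $C_1=C_1(\kappa)$ such that, if $C\ge C_1$ and $\lambda$ is feasible
for $B/C$, then $\gamma\le\lambda$. This requires only the right inequality in
(\ref{E-TAIL}).
\end{lemma}
\begin{proof}
Put $\alpha=\min(1/(16\kappa),1/(2\beta))$, $K_0=5e^{24v+2}$ and $K=2K_0$.
Choose $p\ge2$ so large that, with $\eta=324K8^{-p}$,
\begin{equation}\label{E-CONST}
2^p\ge9K,\qquad2e^{8v+1}\eta\le\frac12,\qquad K_0(\eta+3\sqrt\eta)\le\frac12.
\end{equation}
Let $C_1=4p/\alpha$. To node $l$ we assign the scale $\theta_l$ with
$$
\frac{\alpha\delta_l}{2\lambda}<\theta_l\le\frac{\alpha\delta_l}{\lambda},
$$
and we put $\theta_0=\theta_1$. These scales are nonincreasing in $l$, and they
satisfy $\theta_l\le\alpha$ and $2\beta\theta_l\le\delta_l$. The numbers
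$p_l=C\lambda\theta_l/(2\delta_l)$ are at least $p$. Below, $b^{(l)}_{ij}$ and
$D_{il}$ refer to the matrix $B/C$.

For distinct $i,j>l$, let $\mathcal F^l_{ij}$ consist of the paths from node $i$
to node $j$ with all inner nodes at most $l$, the end points not being counted.
Let $\mathcal S_l$ consist of the paths from node $l$ to node $l$, including
single points, with all nodes at most $l$ and all points counted. We prove by
induction on $l$ that
\begin{align}
\norm{\mathcal S_l}_{\theta_l}&\le K,\label{E-S}\\
\norm{\mathcal F^l_{ij}}_\theta&\le9\exp\left(-\theta C\lambda b^{(l)}_{ij}/2\right)
\quad\text{for all scales }\theta\le\theta_l.\label{E-F}
\end{align}

\emph{Paths between distinct nodes.}
A piece of $\mathcal F^0_{ij}$ is a single step. From block $0$ it can reach at
most two blocks. Since $\beta\theta\le\lambda/2$, we get (\ref{E-F}) for $l=0$.

Suppose that (\ref{E-S}) holds for $l$ and (\ref{E-F}) for $l-1$. Cutting a path
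at its first and last visits to $l$ gives
$$
\mathcal F^l_{ij}=\mathcal F^{l-1}_{ij}\cup
\mathcal F^{l-1}_{il}\mathcal S_l\mathcal F^{l-1}_{lj}.
$$
By Lemma~\ref{L-NORM}, the inequality $9K\le2^{p_l}$, and (\ref{E-ELIM}),
$$
\norm{\mathcal F^l_{ij}}_{\theta_l}
\le9\left(e^{-p_l\delta_lb^{(l-1)}_{ij}}
+9Ke^{-p_l\delta_l\left(b^{(l-1)}_{il}+b^{(l-1)}_{lj}\right)}\right)
\le9e^{-p_l\delta_lb^{(l)}_{ij}}.
$$
This is (\ref{E-F}) at the scale $\theta_l$, and hence at all smaller scales.

\emph{Excursions.}
We now prove (\ref{E-S}) for node $i$, assuming both bounds for smaller indices.
Write $\theta=\theta_i$. A path of $\mathcal S_i$ consists of unit steps along
$i$ and of excursions through smaller nodes. The excursions whose largest inner
node is $l$ form the family
$\mathcal E_l=\mathcal F^{l-1}_{il}\mathcal S_l\mathcal F^{l-1}_{li}$. Since
$D_{il}>0$, we have $\norm{\mathcal E_l}_{\theta_l}\le81Ke^{-p\delta_lD_{il}}$.
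Also $\theta_l/\theta\le2\delta_l/\delta_i$ and $\delta_l/\delta_i\ge1$, so
(\ref{E-TEST}) yields
\begin{equation}\label{E-EXC}
\sum_{l<i}\frac{\theta_l^2}{\theta^2}\norm{\mathcal E_l}_{\theta_l}
\le324K\Big(\sum_{l<i}\frac{\delta_l}{\delta_i}e^{-\delta_lD_{il}}\Big)^p\le\eta.
\end{equation}

Call an excursion of $\mathcal E_l$ \emph{near} if $\theta_l\le2\theta$, and
\emph{far} if $\theta_l\ge4\theta$. Let $\mathcal N$ be the family of near
excursions. By (\ref{E-EXC}) and Lemma~\ref{L-NORM},
$\norm{\mathcal N}_\theta\le\eta+3\sqrt\eta$. Let $\mathcal S^0$ consist of the
paths of $\mathcal S_i$ with no near excursions. Then
$$
\mathcal S_i=\bigcup_{q\ge0}\mathcal S^0(\mathcal N\mathcal S^0)^q.
$$
In view of (\ref{E-CONST}), it suffices to show that
$\norm{\mathcal S^0}_\theta\le K_0$.

\emph{Far excursions.}
For an excursion $\sigma$ from $(i,k)$ to $(i,k')$, put
$$
\psi(\sigma)=\tau(\sigma)+1-\sum_{k<s<k'}\xi_{is}-(\lambda-2\beta\theta)d(\sigma).
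$$
Let $\pi\in\mathcal S^0$ go from $(i,k)$ to $(i,k')$, with $d_0$ unit steps
along $i$ and excursions $\sigma_1,\ldots,\sigma_q$. It has $1+d_0+q$ points at
node $i$. Since $m_i\le1$ and $m_i\le\lambda-2\beta\theta$, we obtain
\begin{equation}\label{E-DEC}
w_\theta(\pi)\le1+\Big(\sum_{s=k}^{k'}\xi_{is}-\beta\theta d(\pi)\Big)
+\sum_{r=1}^q\psi(\sigma_r)^+.
\end{equation}
Denote by $H_u$ and $G_u$ the maxima of the second and the third term on the
right, over the paths of $\mathcal S^0$ from block $0$ to block $u$ of the scale
$\theta$.

We have $\beta\theta d=8v\theta(d+1)-8v\theta+\theta d$ and $\theta^2d\ge u-1$.
The first part of Lemma~\ref{L-RW}, with $2\theta$ in place of $\theta$ and
$L=\theta^{-2}$, gives
$$
\E[e^{2\theta H_u}]\le2e^{48v}e^{-2(u-1)}.
$$

For a far excursion $\sigma\in\mathcal E_l$ from time $k$ to time $k'$, we have
$\beta(\theta_l-2\theta)\ge4v\theta_l$, and so
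$$
\psi(\sigma)\le w_{\theta_l}(\sigma)+1
+\Big(-\sum_{k<s<k'}\xi_{is}-4v\theta_ld(\sigma)\Big).
$$
The variables at node $i$ are independent of all the numbers
$w_{\theta_l}(\sigma)$. By Lemma~\ref{L-RW}, the expected supremum of
$e^{\theta_l\psi(\sigma)}$ over the excursions of $\mathcal E_l$ that start in a
given block of the scale $\theta_l$ is therefore at most
$2e^{8v+1}\norm{\mathcal E_l}_{\theta_l}$. Put
$$
f(\sigma)=e^{2\theta\psi(\sigma)}\mathbf 1\{\psi(\sigma)>0\}\le e^{\theta_l\psi(\sigma)}.
$$
A block of the scale $\theta$ contains $\theta_l^2/\theta^2$ blocks of the scale
$\theta_l$. By (\ref{E-EXC}) and (\ref{E-CONST}), the expected supremum of $f$
over all far excursions that start in such a block is at most $1/2$.

The functions $f(\sigma)$ are nondecreasing in the variables $\tau_{js}$,
$j<i$, and $-\tau_{is}$. Different excursions of one path involve disjoint sets
of these variables. Let $q_s$ be the number of excursions with $\psi>0$ that
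start in block $s$. Summing over these numbers and applying Lemma~\ref{L-BK}, we
get
$$
\E[e^{2\theta G_u}]\le\sum_{q_0,\ldots,q_u\ge0}2^{-(q_0+\cdots+q_u)}=2^{u+1}.
$$
Now (\ref{E-DEC}) and the Cauchy--Schwarz inequality give
$$
\norm{\mathcal S^0}_\theta\le2e^{24v+2}\sum_{u\ge0}(\sqrt2/e)^u\le K_0.
$$
This completes the induction.

\emph{Arbitrary paths.}
Let $\mathcal P_l$ consist of all paths with nodes at most $l$ and all points
counted. A path of $\mathcal P_l\setminus\mathcal P_{l-1}$ is a path of
$\mathcal S_l$, possibly joined by a single step at either end to a path of
$\mathcal P_{l-1}$. By (\ref{E-S}), Lemma~\ref{L-NORM} and induction,
$\norm{\mathcal P_n}_{\theta_n}<\infty$. A path with times in $[1,k]$ starts in
one of at most $k$ blocks, so
$$
\E\left[e^{\theta_n(\norm{x(k)}-\lambda k)}\right]\le k\norm{\mathcal P_n}_{\theta_n}.
$$
By Jensen's inequality, $\E\norm{x(k)}\le\lambda k+O(\ln k)$, and
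$\gamma\le\lambda$.
\end{proof}

\subsection{The Lower Bound}
When (\ref{E-TEST}) fails at some node $z$, we construct a random path from $z$
to $z$ whose mean weight exceeds $\lambda$ times its mean duration. The main
case is $\lambda\le2$, which we assume until Lemma~\ref{L-LOW}. Fix a node $z$,
put $\zeta=a^2/56$ and $C_2=21760/(\mu\zeta^2)$, and let $C\ge C_2$. For
$q\ge0$ define
$$
\epsilon_q=2\cdot16^{-q},\qquad t_q=\frac{544}{C\epsilon_q},
\qquad\text{so that}\qquad\frac{\mu\zeta^2}{2\epsilon_q}\ge20t_q.
$$

We say that node $l$ has \emph{level} $q$ if
$\epsilon_{q+1}<\delta_l\le\epsilon_q$. Levels are nondecreasing in $l$. Let
$q_z$ be the level of $z$, let $V_q$ be the set of nodes $l<z$ of level $q$, and
let $U_q=\{z\}\cup V_q\cup V_{q+1}\cup\cdots$. Define matrices
$R^q=(r^q_{ij})$, $i,j\in U_q$, with infinite diagonals, by
$$
r^0_{ij}=34b_{ij},\qquad r^{q+1}_{ij}=-t_q\ln Z^{2^n}_{ij}(R^q,V_q,t_q).
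$$

A \emph{route of order $q$} from node $i$ is a random path that starts at
$(i,0)$, ends at a time $T$ with $\E[T]<\infty$, and has two properties.
\begin{enumerate}
\item Every point except the last has its node in
$\{i\}\cup V_0\cup\cdots\cup V_{q-1}$.
\item The event that the route equals a given path ending at time $k$ is
determined by the $\tau_{ls}$ with $l\in V_0\cup\cdots\cup V_{q-1}$ and
$0\le s<k$.
\end{enumerate}
Let $W$ be the weight of all its points except the last. By the second property,
the service times from time $T$ on are independent of the path and have their
original law. In particular, $\E[W]<\infty$ by Wald's identity. Also, a route
can be continued by another one, shifted in time by $T$ and chosen according to
the last node, and then the mean weights and the mean durations add.

We shall prove the following statement for all $q\le q_z$.
\begin{itemize}
\item[$(H_q)$] For all $i,j\in U_q$ with $r^q_{ij}<\infty$, there is a route of
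order $q$ from $i$ to $j$ such that
$\E[W-(\lambda+16\epsilon_q)T]\ge\mu-r^q_{ij}-t_q$.
\end{itemize}
The next lemma measures the gain from choosing where and when to move.

\begin{lemma}\label{L-STEP}
Let $q\le q_z$, and assume $(H_q)$. Let $i\in U_q$, and let $M\ge1$ be an
integer with $M\delta_i\le\epsilon_q$. Let $F_j\in(-\infty,\infty]$, $j\in V_q$,
be such that
$$
Z=\sum_{j\in V_q}2e^{-(r^q_{ij}+F_j)/t_q}>0.
$$
Then there is a route of order $q+1$ from $i$ to a random node
$j^*\in V_q\setminus\{i\}$ with $F_{j^*}<\infty$, such that
$$
\E[W-(\lambda+\epsilon_q/M)T-F_{j^*}]\ge t_q(\ln Z+10+20\ln M).
$$
\end{lemma}
\begin{proof}
We omit the index $q$ in $\epsilon$, $t$ and $r$. For each $j$ with a positive
term in $Z$, take the route $\sigma_j$ given by $(H_q)$. Let $W_j$ and $T_j$ be
its weight and duration, and put $d_j=\E[T_j]$. Then
\begin{equation}\label{E-CJ}
c_j:=\E[W_j-(\lambda+\epsilon)T_j]\ge\mu-r_{ij}-t+15\epsilon d_j.
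\end{equation}

\emph{The candidates.}
Divide these nodes into classes $u=0,1,\ldots$ by the condition
$2^u-1\le\epsilon d_j/t<2^{u+1}-1$. Some class $u$ contributes at least
$2^{-u-1}Z$ to the sum. Since $\sum_{N\ge1}1/(N(N+1))=1$, there is $N\ge1$ such
that the $N$th largest term of this class is at least $2^{-u-1}Z/(N(N+1))$. Let
$J$ be the set of nodes with the $N$ largest terms in the class, and
$d=\max_{j\in J}d_j$. Then $i\notin J$, and for all $j\in J$,
\begin{equation}\label{E-CAND}
-r_{ij}-F_j\ge t(\ln Z-u-3-2\ln N),\qquad15\epsilon d_j-6\epsilon d\ge t(u-6).
\end{equation}
Put $y=1+\ln(NM)$. It suffices to construct a route with $j^*\in J$ and
\begin{equation}\label{E-GOAL}
\E[W-(\lambda+\epsilon/M)T]\ge\E[c_{j^*}]-\mu-6\epsilon d+\frac{\mu\zeta^2y}{2\epsilon}.
\end{equation}
Indeed, the last term is at least $20ty$, and the lemma then follows from
(\ref{E-CJ}) and (\ref{E-CAND}).

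\emph{The route.}
Let $\ell_0=\zeta^2y/\epsilon^2$. If $\ell_0<1$, then
$\zeta^2y/\epsilon<\epsilon\le2$, and any $\sigma_j$ with $j\in J$ satisfies
(\ref{E-GOAL}).

Otherwise put $\ell=\lceil2d+\ell_0\rceil\le2d+2\ell_0$. Call a pair $(k,j)$,
with $0\le k<M$ and $j\in J$, \emph{good} if
$$
S_{kj}:=\sum_{k\ell\le s<(k+1)\ell}\xi_{js}\ge a\sqrt{\ell y}.
$$
These sums are independent. By the second part of Lemma~\ref{L-RW}, a good pair
exists with probability at least $1-e^{-a/e}\ge a/4$.

If there are good pairs, select the lexicographically first one, $(k,j)$. The
route runs along $i$ until time $k\ell$, and then follows $\sigma_j$ shifted by
$k\ell$. If it reaches $j$ before time $(k+1)\ell$, it runs along $j$ until that
time. If there is no good pair, the route runs along $i$ until time $M\ell$, and
then follows the shifted $\sigma_j$ for a fixed $j\in J$. In either case all
variables consulted have times smaller than the final time. So this is a route
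of order $q+1$.

\emph{Its weight.}
The selection depends only on variables at the nodes of $J$. These are
independent of the variables at $i$, and of the shifted routes $\sigma_j$ and
their weights. Hence the initial run along $i$ contributes at least
$-\delta_iM\ell\ge-\epsilon\ell$ to $\E[W-\lambda T]$, and the middle part
contributes $\E[c_{j^*}+\epsilon d_{j^*}]$.

In the final run along $j$, write $\tau_{js}-\lambda=\xi_{js}-\delta_j$. The
terms $-\delta_j$ contribute at least $-\epsilon\ell$. Condition on all the sums
$S_{kj}$ and on all variables outside $J$; this fixes the path. By
exchangeability, each term of $S_{kj}$ has conditional mean $S_{kj}/\ell$. So
the sum of the $\xi_{js}$ in the final run has conditional mean
$(1-T_j/\ell)^+S_{kj}$, where $T_j$ refers to the shifted route. Since
$\E[(1-T_j/\ell)^+]\ge1/2$, these terms contribute at least
$a^2\sqrt{\ell y}/8$.

Finally, $\E[T]\le M\ell+\E[d_{j^*}]$. Collecting the terms, and using
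$a^2/8=7\zeta$, we get
$$
\E[W-(\lambda+\epsilon/M)T]\ge\E[c_{j^*}]+7\zeta\sqrt{\ell y}-3\epsilon\ell
\ge\E[c_{j^*}]+\frac{\zeta^2y}{\epsilon}-6\epsilon d,
$$
which implies (\ref{E-GOAL}).
\end{proof}

\begin{lemma}\label{L-ROUTE}
Let $q\le q_z$. Then $(H_q)$ holds. Moreover, let $j\in U_{q+1}$,
$i\in U_q\setminus\{j\}$, and $Z^g_{ij}=Z^g_{ij}(R^q,V_q,t_q)>0$. Then there is
a route of order $q+1$ from $i$ to $j$ with
\begin{equation}\label{E-ROUTE}
\E[W-(\lambda+\epsilon_q)T]\ge\mu+t_q\ln Z^g_{ij}-2t_q.
\end{equation}
\end{lemma}
\begin{proof}
A single step along the arc $(i,j)$ proves $(H_0)$, because
$m_i-(\lambda+32)b_{ij}\ge\mu-34b_{ij}$. Since $\epsilon_q=16\epsilon_{q+1}$ and
$2t_q\le t_{q+1}$, inequality (\ref{E-ROUTE}) with $g=2^n$ implies $(H_{q+1})$.
It remains to derive (\ref{E-ROUTE}) from $(H_q)$, which we do by induction on
$g$.

If $\exp(-r^q_{ij}/t_q)\ge Z^g_{ij}/2$, as is the case for $g=0$, the route
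given by $(H_q)$ suffices. Otherwise the sum over $l$ in (\ref{E-REC}) is at
least $Z^g_{ij}/2$. Apply Lemma~\ref{L-STEP} with $M=1$ and
$F_l=-t_q\ln Z^{g-1}_{lj}$, and continue from $j^*$ by the route already
constructed for $g-1$. The left side of (\ref{E-ROUTE}) is then at least
$t_q(\ln(Z^g_{ij}/2)+10)+\mu-2t_q$.
\end{proof}

\begin{lemma}\label{L-LOW}
If $C\ge C_2$ and $\lambda>1$ is not feasible for $CB$, then $\gamma>\lambda$.
\end{lemma}
\begin{proof}
Let (\ref{E-TEST}) fail for the matrix $CB$ at the node $z$. Since
$\delta_l\ge\delta_z$ for $l<z$, we have
\begin{equation}\label{E-FAIL}
\sum_{l<z}\frac{\delta_l}{\delta_z}\min\left(1,e^{-\delta_lD_{zl}}\right)>\frac18.
\end{equation}

\emph{The case $\lambda\le2$.}
By Proposition~\ref{P-MON}, the products $\delta_lD_{zl}$ are the same for the
matrix $34B$ with the rates $C\delta_l/34$. For $l\in V_q$ this rate exceeds
$1/t_q$, and we lower it to $1/t_q$. By Lemma~\ref{L-WORD} and induction, the
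entries left after the elimination of $V_0,\ldots,V_{q-1}$ are then at least
$r^q_{ij}$. Put $Y_q=Z^{2^n}_{zz}(R^q,V_q,t_q)$. Proposition~\ref{P-MON},
Lemma~\ref{L-WORD} and (\ref{E-FAIL}) give
$$
\sum_{q\le q_z}16^{q_z-q+1}Y_q>\frac18.
$$
Hence there is $q\le q_z$ such that $Y_q\ge2^{-8}M^{-2}$, where $M=16^{q_z-q}$.
Note that $M\delta_z\le\epsilon_q$.

Apply Lemma~\ref{L-STEP} with this $M$, with $i=z$, and with
$F_l=-t_q\ln Z^{2^n-1}_{lz}$. By (\ref{E-REC}), its sum $Z$ equals $Y_q$. Then
return from $j^*$ to $z$ by Lemma~\ref{L-ROUTE}. We obtain a route from $z$ to
$z$ with
$$
\E[W-\lambda T]\ge t_q(\ln Y_q+8+20\ln M)>0.
$$
It has $T\ge1$, since it leaves $z$ and comes back. Repeat this route
indefinitely. The successive end times cut the sequence of service times into
independent and identically distributed segments, and the weight of each
repetition is a function of two consecutive segments. By the law of large
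numbers, the ratio of the weight of the path to its duration tends to
$\E[W]/\E[T]>\lambda$. Thus $\gamma>\lambda$.

\emph{The case $\lambda>2$.}
Now $\lambda/2<\delta_l\le\lambda$ for all $l$. Put $t=2/C\le\mu/8$. Pass to the
matrix $\lambda B$ with the rates $C\delta_l/\lambda$, and lower all rates to
$1/t$. Proposition~\ref{P-MON}, Lemma~\ref{L-WORD} and (\ref{E-FAIL}) give
$$
Z^{2^n}_{zz}(\lambda B,\{1,\ldots,z-1\},t)>\frac18.
$$
So there is a finite set of closed walks $\omega$ from $z$, with no inner visit
to $z$, such that
$$
Y:=\sum_\omega8^{|\omega|}e^{-\lambda b(\omega)/t}>1.
$$
Here $|\omega|$ is the number of arcs, and $b(\omega)$ the sum of their labels.
Let $\bar b=\max_\omega b(\omega)$.

Each sequence of $r$ such walks defines a path from $(z,0)$. Different sequences
give different sets of points, even when the last point is omitted. Let $X_k$ be
the largest weight of a path with times in $[0,k]$. By Lemma~\ref{L-LSE},
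$$
\E\Big[\frac1r\max_{0\le k\le r\bar b}(X_k-\lambda k)\Big]\ge t\ln Y>0.
$$
If $\gamma\le\lambda$, the variable under the expectation tends to zero almost
surely as $r\to\infty$. It lies between $0$ and the uniformly integrable
variable $r^{-1}\sum_{k=0}^{r\bar b}\sum_i\tau_{ik}$, so its mean also tends to
zero. This is a contradiction.
\end{proof}

\subsection{Bounds on the Mean Cycle Time}
We return to an arbitrary unit of time and combine the two estimates.

\begin{theorem}\label{T-MAIN}
For every $\kappa\ge1$ there is an integer $C=C(\kappa)$ with the following
property. Consider any deadlock-free network (\ref{E-DYN}) whose service times
are independent, and identically distributed at each node, with means
$0<m_1\le\cdots\le m_n=m$. Suppose that
\begin{equation}\label{E-ASS}
\kappa^{-1}e^{-\kappa x}\le\Prob\{\tau_{i1}>mx\}\le\kappa e^{-x/\kappa}
\end{equation}
for all $i$ and all $x\ge0$. Then
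\begin{equation}\label{E-MAIN}
\Gamma(CB)\le\gamma\le\Gamma(B/C).
\end{equation}
If, in addition, all the means are equal, then
\begin{equation}\label{E-EQ}
\frac{h(B)}{3C}\le\frac{\gamma-m}{m}\le2Ch(B).
\end{equation}
The upper bounds require only the right inequality in (\ref{E-ASS}).
\end{theorem}
\begin{proof}
Both $\gamma$ and $\Gamma$ are proportional to the unit of time, so we may take
$m=1$. Let $C\ge\max(C_1,C_2)$. By Lemma~\ref{L-UP}, $\gamma\le\lambda$ for
every $\lambda$ feasible for $B/C$, which gives the upper bound. No $\lambda$
with $m<\lambda<\Gamma(CB)$ is feasible for $CB$. So Lemma~\ref{L-LOW} and the
inequality $\gamma\ge m$ give the lower bound. Finally, (\ref{E-EQ}) follows
from Lemma~\ref{L-BAL} and the identity $h(cB)=h(B)/c$.
\end{proof}

\section{Discussion and Examples}\label{S-DIS}
Condition (\ref{E-ASS}) holds for exponential service times with means in
$[m/\kappa,m]$. With a suitable $\kappa$, it also holds whenever the laws are
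taken from a fixed finite list of gamma or phase-type laws and multiplied by
factors from a fixed compact subset of $(0,\infty)$. It excludes bounded and
heavy-tailed service times. Unlike \cite{Kriv98}, we also need independence
between nodes. The constant $C$ given by the proof is large, and we have not
tried to reduce it.

The bounds (\ref{E-MAIN}) match in the following sense: the upper bound for the
network $C^2B$ is the lower bound for the network $B$. Suppose that buffers are
to be chosen, at a nonnegative linear cost in the labels, so that
$\gamma\le\lambda$. Every choice with $\Gamma(B/C)\le\lambda$ meets the target.
Conversely, if $B$ meets the target, then $C^2B$ satisfies this deterministic
constraint. The constraint thus gives the least cost within the factor $C^2$.
Furthermore, $\Gamma$ depends on the laws only through their means. So if the
laws are replaced by others with the same means and the same $\kappa$,
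multiplying the labels by $C^2$ makes up for any loss of throughput.

Condition (\ref{E-TEST}) can be read as a balance of time. At the cycle time
$\lambda$, node $i$ has spare time $\delta_i$, in units of $m$. A faster node
$l$ takes away the amount $\delta_le^{-\delta_lD_{il}}$, where $D_{il}$ is the
buffer space between the two that is not used up by still faster nodes. In a
tandem line with blocking, $D_{il}$ is finite only if all nodes $j$ lying
between $i$ and $l$ in the line have $j<l$. In that case
$$
D_{il}=c_{il}-\ln2\sum_j\frac1{\delta_j},
$$
where $c_{il}$ is the total capacity of the buffers between $i$ and $l$.

For a closed ring of $n\ge2$ nodes with $b$ customers, only $D_{n,n-1}$ is
finite, and (\ref{E-TEST}) becomes
$$
b\ge\ln2\sum_{l=1}^{n-2}\frac1{\delta_l}
+\frac1{\delta_{n-1}}\ln\frac{8\delta_{n-1}}{\delta_n}.
$$
For two exponential nodes with $r=m_1/m_2<1$, the classical exact value is
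$(\gamma-m)/m=(1-r)r^b/(1-r^b)$. It is exponentially small in $b$ for fixed $r$,
and tends to $1/b$ as $r\to1$. Both regimes are covered by (\ref{E-MAIN}). In
the first of them the constant $C$ enters the exponent, so for unequal means we
do not claim a bounded ratio between the two bounds on $\gamma-m$.

For equal means the ratio is bounded, by (\ref{E-EQ}). Table~\ref{T-EX} compares
$h(B)$ with the classical exact values for exponential service times. The first
and last rows are networks in which $\gamma$ equals, respectively, the lower and
the upper expression in the bounds of \cite{Kriv98}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{||l|c|c||}
\hline\hline
Network ($n\ge2$) & $(\gamma-m)/m$ & $h(B)$\\
\hline
Acyclic, with infinite buffers & $0$ & $0$\\
Closed ring with $b$ customers & $(n-1)/b$ & $(n\ln2)/b$\\
$b_{ij}=1$ for all $i\ne j$ & $1/2+\cdots+1/n$ & $\ln(2n-2)$\\
\hline\hline
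\end{tabular}
\caption{Exponential service times with equal means.}\label{T-EX}
\end{center}
\end{table}

As a last example, take any acyclic fork-join network with equal means and
service times as in Theorem~\ref{T-MAIN}. Let $G$ be its ordinary adjacency
matrix, and let all buffers be initially empty and have capacity $b$. Then
$P(u)=G+e^{-ub}G^T$. For every $b\ge1$, the relative loss $(\gamma-m)/m$ lies
within constant factors, depending only on $\kappa$, of $h_G/b$, where
$$
h_G=\inf\{u>0:\ \rho(G+e^{-u}G^T)\le1/2\}.
$$
In particular, a family of such networks with common $m$ and $\kappa$ has
throughput bounded away from zero if and only if $h_G/b$ is bounded. For these
service times this answers the scalability question of \cite{Zeng18} with no
restriction on the degrees. The throughput tends to its infinite-buffer value
$1/m$ if and only if $h_G/b\to0$.

\end{document}
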